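\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\val}{val}

\title{Partition Diagrams of Degree $O(n^{k+1})$ Generate All Smooth Permutation Equivariant Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear permutation equivariant maps from $(\mathbb{R}^n)^{\otimes k}$ to $(\mathbb{R}^n)^{\otimes l}$ are weighted sums of partition diagrams. We remove the assumption of linearity. Every polynomial or smooth equivariant map is exactly such a sum, with polynomial or smooth invariant weights, in which each diagram acts on fewer than $1.22\,n^{k+1}$ copies of the input. The previous bound was of order $n^{2k}$, and order $n^k$ is necessary. In particular, the bound for generating the invariants of weighted graphs falls from $O(n^4)$ to $O(n^3)$. We reach the optimal exponent $k$ for subgroups without large alternating sections, and for the full symmetric group when $k\ge2$ and the weights need not be smooth.
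\end{abstract}

\section{Introduction}

A neural network that learns from sets, graphs or hypergraphs should not depend on how the $n$ underlying objects are numbered. This is usually arranged by taking the layer spaces to be tensor powers of $\mathbb{R}^n$ and the layer functions to be equivariant to the symmetric group $S_n$.

The linear layer functions are well understood. Zaheer et al.\ \cite{zaheer} found them for sets, and Maron et al.\ \cite{maron} for tensors of higher order. Pearce-Crump \cite{pc} used Schur--Weyl duality to show that, for all $n$, $k$ and $l$, the equivariant linear maps from $(\mathbb{R}^n)^{\otimes k}$ to $(\mathbb{R}^n)^{\otimes l}$ are precisely the maps
\begin{equation}\label{linear}
F(v)=\sum_\pi \lambda_\pi X_\pi v,
\end{equation}
where $X_\pi$ is the matrix of a partition diagram with at most $n$ blocks. Later work gave faster ways of applying these maps \cite{godfrey} and a version for symmetric tensors \cite{pcsym}.

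Less is known without linearity. Puny et al.\ \cite{puny} gave a diagrammatic basis of the equivariant polynomials on graphs, but this basis is infinite. Invariant theory guarantees that finitely many polynomials suffice if the weights may be invariant functions of the input \cite{bsv}, and the question is how large their degree must be. The bound of Garsia and Stanton \cite{gs} and G\"obel \cite{gobel} is about $n^{2k}/2$. For weighted graphs, Thi\'ery \cite{thiery} obtained a bound of order $n^4$, and his computations suggest that the truth is quadratic. Hordan et al.\ \cite{hordan} recently proved a cubic upper bound and a quadratic lower bound for the weaker task of separating weighted graphs. For generation, the bound that they record is still $O(n^4)$.

In this paper, we extend (\ref{linear}) to
\begin{equation}\label{nonlinear}
F(v)=\sum_{d\le D}\ \sum_\pi \lambda_\pi(v)\, X_\pi v^{\otimes d},
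\end{equation}
with invariant weights $\lambda_\pi$. Our main result, Theorem \ref{main}, is that $D<1.22\,n^{k+1}$ suffices for every polynomial or smooth equivariant $F$, with weights of the same kind. The bound depends neither on $l$ nor on the number of features, and it is exactly optimal when $k=1$ and $l$ is large. For each fixed $k$ the exponent cannot be lowered below $k$. We attain that exponent for subgroups of $S_n$ without large alternating sections (Theorem \ref{subgroups}). We also attain it for $S_n$ itself, with $k\ge2$ and $F$ an arbitrary equivariant function, if no regularity is asked of the weights (Theorem \ref{pointwise}).

\section{Schur--Weyl Duality and Polynomial Layers}

We write $[n]=\{1,\dots,n\}$ and $V_k=(\mathbb{R}^n)^{\otimes k}$. A tensor $v\in V_k$ has entries $v_I$ for $I\in[n]^k$, and $\sigma\in S_n$ acts by $(\sigma v)_{\sigma(I)}=v_I$. Throughout, $k\ge1$ and $l\ge0$. A function $F:V_k\to V_l$ is \textbf{equivariant} if $F(\sigma v)=\sigma F(v)$ for all $\sigma$ and $v$. When $l=0$, we call it \textbf{invariant}.

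\begin{definition}
Let $\Pi_{l+m,n}$ be the set of set partitions of $[l+m]$ with at most $n$ blocks. For $\pi\in\Pi_{l+m,n}$, the \textbf{orbit basis matrix} $X_\pi:V_m\to V_l$ has $(I,J)$-entry $1$ if two positions of the tuple $(I,J)$ hold equal values exactly when they lie in the same block of $\pi$. Its other entries are $0$.
\end{definition}

We picture $\pi$ as a diagram with $l$ vertices on top and $m$ below. The linear characterisation, which adapts the duality of Jones \cite{jones} and Martin \cite{martin}, is as follows.

\begin{theorem}[\cite{pc}]\label{source}
The matrices $X_\pi$, for $\pi\in\Pi_{l+m,n}$, form a basis of $\Hom_{S_n}(V_m,V_l)$.
\end{theorem}

\begin{definition}
For $d\ge0$ and $\pi\in\Pi_{l+kd,n}$, the \textbf{diagram layer} $P_\pi:V_k\to V_l$ is $P_\pi(v)=X_\pi v^{\otimes d}$. Its \textbf{degree} is $d$.
\end{definition}

\begin{example}
Take $k=l=d=2$, $n\ge3$ and $\pi=\{1,3\mid 4,5\mid 2,6\}$. Then $P_\pi(v)$ has zero diagonal, and $P_\pi(v)_{ij}=\sum_{s\ne i,j}v_{is}v_{sj}$ for $i\neq j$.
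\end{example}

The \textbf{average} of a function $F$ is $v\mapsto\frac1{n!}\sum_\sigma\sigma^{-1}F(\sigma v)$. The average is always equivariant. Averaging fixes equivariant functions and commutes with multiplication by invariants. The next fact is standard; compare \cite{puny}.

\begin{proposition}\label{span}
The equivariant polynomial maps $V_k\to V_l$ of degree at most $D$ are spanned by the diagram layers of degree at most $D$.
\end{proposition}

\begin{proof}
Write such a map as $\sum_{d\le D}L_dv^{\otimes d}$ with $L_d$ linear. Averaging leaves the map unchanged and makes each $L_d$ equivariant. Now apply Theorem \ref{source}.
\end{proof}

\section{Characterisation of Permutation Equivariant Non-Linear Layer Functions}

Let $R$ be the ring of real polynomials in the coordinates $x_I$ of $V_k$, with the action $\sigma x_I=x_{\sigma(I)}$. Our plan is to show that every monomial of large degree is a combination of multiples of non-constant homogeneous invariants. We do this by removing the labels of a monomial one at a time.

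\subsection{The Ideals $J(H)$}

\begin{definition}
For a subgroup $H\le S_n$, the \textbf{Hilbert ideal} $J(H)$ is the ideal of $R$ generated by the $H$-invariant polynomials with zero constant term.
\end{definition}

The identity in the next proof is Benson's form of Fogarty's argument for the Noether bound \cite{fogarty,dk}. We apply it to an arbitrary covering by cosets.

\begin{proposition}\label{cover}
Let $K_1,\dots,K_t$ be subgroups of $H$, and suppose that $H=K_1h_1\cup\dots\cup K_th_t$. Then
\[
J(K_1)\cdots J(K_t)\subseteq J(H).
\]
In particular, $J(K)^{[H:K]}\subseteq J(H)$ whenever $K\le H$.
\end{proposition}

\begin{proof}
For each $s$, let $f_s$ be a $K_s$-invariant with zero constant term. If $\sigma\in K_sh_s$, then $\sigma h_s^{-1}f_s=f_s$. Hence $\prod_s(f_s-\sigma h_s^{-1}f_s)=0$ for every $\sigma\in H$. Expanding and summing over $H$ gives
\[
\sum_{S\subseteq[t]}(-1)^{|S|}\Big(\prod_{s\notin S}f_s\Big)\sum_{\sigma\in H}\sigma\Big(\prod_{s\in S}h_s^{-1}f_s\Big)=0 .
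\]
If $S\ne\emptyset$, the inner sum is an $H$-invariant with zero constant term. The remaining term is $|H|f_1\cdots f_t$, which therefore lies in $J(H)$.
\end{proof}

\subsection{Monomials of Large Degree}

Write $(n)_j=n(n-1)\cdots(n-j+1)$ and $\kappa=\min(k,n)$, and define
\begin{equation}\label{Ddef}
D(n,k)=(n)_\kappa\Big(\frac{n-1}{2}+\sum_{j=2}^{\kappa}\frac{n-j}{j!}\Big).
\end{equation}
Since $\frac12+\sum_{j\ge2}1/j!=e-\frac32$, we have $D(n,k)<1.22\,n^{k+1}$.

\begin{proposition}\label{tokens}
Every monomial of degree greater than $D(n,k)$ lies in $J(S_n)$.
\end{proposition}

\begin{proof}
Take a monomial of degree $d$ that is not in $J(S_n)$. For $A\subseteq[n]$, let $G_A$ be the subgroup that fixes every element of $A$. We place tokens on non-empty subsets of $[n]$, and maintain the property that the monomial lies in the product of the ideals $J(G_A)$, with one factor for each token on $A$.

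To begin, for each factor $x_I$, counted with multiplicity, we put a token on the set $A$ of entries of $I$. The property holds because $x_I$ is $G_A$-invariant. Give a token on $A$ the mass $1/(n)_{|A|}$. As $|A|\le\kappa$, the total mass is at least $d/(n)_\kappa$.

Suppose that a set $A$ of size $j\ge2$ carries at least $n-j+1$ tokens, and let $A'$ be $A$ without its largest element. We replace $n-j+1$ tokens on $A$ by one token on $A'$. Since $[G_{A'}:G_A]=n-j+1$, the property is preserved by Proposition \ref{cover}. The total mass is also preserved. Each move decreases the sum of $|A|$ over all tokens, so eventually no move is possible. At that point, for $2\le j\le\kappa$, the sets of size $j$ carry a mass of at most
\[
\binom nj\frac{n-j}{(n)_j}=\frac{n-j}{j!}.
\]

It remains to bound the mass on the singletons. List them as $\{a_1\},\dots,\{a_n\}$, carrying $t_1\ge\dots\ge t_n$ tokens. Suppose that $t_s\ge n-s+1$ for some $s$. The set $\{\sigma\mid\sigma(b)=a_i\}$ is a coset of the form $G_{\{a_i\}}h$. These cosets, for $i\in[s]$ and $b\in[n-s+1]$, cover $S_n$, because $\sigma([n-s+1])$ must meet $\{a_1,\dots,a_s\}$. There is a token available for each coset, so Proposition \ref{cover} puts the monomial in $J(S_n)$, a contradiction.

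Hence $t_s\le n-s$ for all $s$, and the singletons carry a mass of at most $(n-1)/2$. Adding up the masses gives $d\le D(n,k)$.
\end{proof}

\begin{example}
Let $n=3$ and $k=2$. The monomial $x_{12}^2x_{21}^2x_{23}^4$ puts four tokens on each of $\{1,2\}$ and $\{2,3\}$. These become two tokens on each of $\{1\}$ and $\{2\}$. The last step of the proof, with $s=2$, shows that the monomial lies in $J(S_3)$.
\end{example}

\subsection{Polynomial and Smooth Layer Functions}

Let $\eta(v)$ be the finite vector of invariants $X_\theta v^{\otimes d}$, where $1\le d\le D(n,k)+1$ and $\theta\in\Pi_{kd,n}$. These are the diagram layers with no top row.

\begin{proposition}\label{invariants}
Every invariant polynomial on $V_k$ is a polynomial in the entries of $\eta$.
\end{proposition}

\begin{proof}
We use induction on the degree of a homogeneous invariant $f$. If $\deg f\le D(n,k)+1$, the claim follows from Proposition \ref{span}. Otherwise, write $f=\sum_Ix_If_I$ with $f_I$ homogeneous of degree $\deg f-1$. By Proposition \ref{tokens}, each $f_I$ lies in $J(S_n)$. Hence $f=\sum_ja_ju_j$, where $a_j$ and $u_j$ are homogeneous of degree less than $\deg f$ and $a_j$ is invariant. Averaging makes each $u_j$ invariant too, and the induction hypothesis applies.
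\end{proof}

For smooth, that is, $C^\infty$ functions, we use the following theorem of Schwarz \cite{schwarz}: if $q_1,\dots,q_r$ generate the polynomial invariants of a finite-dimensional real representation of a compact Lie group, then every smooth invariant equals $g(q_1,\dots,q_r)$ for some smooth $g$ on $\mathbb{R}^r$. The passage from invariants to equivariant maps below is Malgrange's; see \cite{poenaru,bsv}.

We can now state our main result.

\begin{theorem}[Permutation Equivariant Layer Functions]\label{main}
For all positive integers $n,k$ and non-negative integers $l$, a polynomial function $F:V_k\to V_l$ is equivariant if and only if
\begin{equation}\label{mainform}
F(v)=\sum_{d=0}^{D(n,k)}\ \sum_{\pi\in\Pi_{l+kd,n}}f_\pi(\eta(v))\,X_\pi v^{\otimes d}
\end{equation}
for some polynomials $f_\pi$. A smooth function $F$ is equivariant if and only if it has the form (\ref{mainform}) with smooth $f_\pi$. Here $D(n,k)<1.22\,n^{k+1}$ is given by (\ref{Ddef}).
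\end{theorem}

\begin{proof}
Every function of the form (\ref{mainform}) is equivariant.

For the converse, Proposition \ref{tokens} writes each homogeneous polynomial of degree greater than $D(n,k)$ as a sum of invariants times polynomials of lower degree. By induction, every element of $R$ is a combination of monomials of degree at most $D(n,k)$ with invariant polynomial coefficients.

Let $F$ be an equivariant polynomial map. Applying this to each of its entries gives
\[
F=\sum_{I\in[n]^l}\sum_u a_{I,u}\,u\,e_I,
\]
where $e_I$ is a standard basis vector of $V_l$, the monomials $u$ have degree at most $D(n,k)$, and the $a_{I,u}$ are invariant. We average both sides. This fixes $F$ and replaces each $u\,e_I$ by an equivariant polynomial map of degree at most $D(n,k)$. Propositions \ref{span} and \ref{invariants} now give (\ref{mainform}).

Finally, let $F$ be smooth and equivariant. The action is orthogonal, so $\langle F(v),w\rangle$ is a smooth invariant on $V_k\oplus V_l$. By Schwarz's theorem it equals $g(q(v,w))$, where $q=(q_1,\dots,q_r)$ consists of polynomial invariants. Taking the gradient in $w$ at $w=0$ gives
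\[
F(v)=\sum_{j=1}^r(\partial_jg)(q(v,0))\,\nabla_wq_j(v,0).
\]
Each $\nabla_wq_j(v,0)$ is an equivariant polynomial map, so it has the form (\ref{mainform}). Its coefficient is a smooth invariant on $V_k$, and hence a smooth function of $\eta(v)$, by Proposition \ref{invariants} and Schwarz's theorem.
\end{proof}

\begin{example}
For graphs, $D(n,2)=n(n-1)(2n-3)/2$. When $n=100$ this is $975{,}150$, whereas G\"obel's bound $\binom{n^2}{2}$ is $49{,}995{,}000$. Every invariant of symmetric matrices with zero diagonal extends to $V_2$ by orthogonal projection. The ring of graph invariants studied in \cite{thiery} is therefore generated in degree at most $n(n-1)(2n-3)/2+1$.
\end{example}

\subsection{A Note on the Relationship between $n$, $k$ and the Degree}

We now show that the degree must grow at least as fast as $n^k$. The obstruction is a group element of large order, a classical source of lower bounds \cite{schmid}. For invariants of graphs, a quadratic lower bound appears in \cite{hordan}.

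\begin{proposition}\label{lower}
Let $p_1,\dots,p_k$ be distinct primes with sum at most $n$. Put $m=p_1\cdots p_k$ and $r=\lfloor p_1/2\rfloor\, m/p_1$.
\begin{enumerate}
\item For every $l\ge1$, there are an equivariant polynomial map $F:V_k\to V_l$ and a tensor $v$ such that $F(v)$ is not in the span of the vectors $P_\pi(v)$ of degree less than $r$.
\item The invariants of degree less than $m$ do not generate all invariant polynomials.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose disjoint sets $C_j\subseteq[n]$ and identify $C_j$ with $\mathbb{Z}/p_j$. Let $\sigma$ add $1$ on each $C_j$ and fix all other points. Define a complex tensor $z$ by
\[
z_{(u_1,\dots,u_k)}=\exp\Big(2\pi\mathrm{i}\sum_ju_j/p_j\Big)
\]
on $C_1\times\dots\times C_k$, and by $0$ elsewhere. Its non-zero entries are the $m$ distinct $m$th roots of unity, and $\sigma z=\omega z$ for a primitive $m$th root of unity $\omega$. For $t\in\mathbb{C}$, put $v(t)=\operatorname{Re}(tz)$, so that $\sigma v(t)=v(\omega t)$.

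Since $\omega^{rp_1}=1$, we can define $\phi(w)=\sum_{u\in C_1}\omega^{ru}w_{(u,\dots,u)}$ for $w\in V_l$. It satisfies $\phi(\sigma w)=\omega^r\phi(w)$. Hence $\phi(P_\pi(v(t)))$ involves only monomials $t^a\bar t^{\,b}$ with $a-b\equiv r\pmod m$. As $r\le m/2$, these have degree at least $r$. So $\phi(P_\pi(v(t)))=0$ whenever $P_\pi$ has degree less than $r$.

By avoiding finitely many real lines, we can choose $t$ so that the entries of $v=v(t)$ on $C_1\times\dots\times C_k$ are distinct and non-zero. Then $\Stab(v)$ fixes $C_1$ pointwise. Choose $u\in C_1$ and a polynomial $p$ that is $1$ at $v$ and $0$ on the rest of its orbit. The map
\[
F(x)=\sum_{\tau\in S_n}p(\tau^{-1}x)\,\tau e_{(u,\dots,u)}
\]
is equivariant, and $F(v)=|\Stab(v)|\,e_{(u,\dots,u)}$. Thus $\phi(F(v))\ne0$, which proves the first claim.

In the same way, an invariant of degree less than $m$, evaluated at $v(t)$, involves only monomials with $a=b$. It is therefore constant on the infinite set $\{v(t)\mid |t|=1\}$. This set meets more than one orbit, and the invariant polynomials of a finite group separate its orbits. This proves the second claim.
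\end{proof}

For fixed $k$, the prime number theorem lets us take every $p_j=(1-o(1))n/k$. Then $m=(1-o(1))(n/k)^k$ and $r=(\frac12-o(1))(n/k)^k$.

\begin{example}
For $k=1$ and $l=n$, the value $D(n,1)=\binom n2$ cannot be lowered at all. Let $\phi(w)=\sum_\tau\operatorname{sgn}(\tau)w_{(\tau(1),\dots,\tau(n))}$. Each $\phi\circ P_\pi$ is alternating, so it is divisible by the Vandermonde polynomial, and it vanishes if its degree is less than $\binom n2$. On the other hand, $F(v)_I=\prod_jv_{i_j}^{j-1}$ is equivariant, and $\phi\circ F$ is the Vandermonde polynomial.
\end{example}

\subsection{Arbitrary Layer Functions}

For $k\ge2$, the lower bound has the right order if the weights need not be smooth. To see this, we bound the degree needed to single out one point of an orbit. For a generic orbit this is the spanning degree of \cite{bsd}, but we need every orbit. The proof combines a greedy count, like the one used for bases of permutation groups \cite{blaha}, with a procedure that resembles colour refinement.

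\begin{proposition}\label{interp}
Let $n,k\ge2$ and $v\in V_k$. Some polynomial of degree at most $6n^k$ is $1$ at $v$ and $0$ on the rest of the orbit of $v$.
\end{proposition}

\begin{proof}
We maintain a polynomial $p$, initially $1$, for which the set $Y=\{\sigma\mid p(\sigma^{-1}v)\ne0\}$ is non-empty. Note that $(\sigma^{-1}v)_I=v_{\sigma(I)}$, and put
\[
\val(I)=\{v_{\sigma(I)}\mid\sigma\in Y\}.
\]
To \emph{fix} $I$ to a value $c\in\val(I)$ is to multiply $p$ by the factors $x_I-c'$ for $c'\in\val(I)\setminus\{c\}$. This keeps exactly those $\sigma\in Y$ with $v_{\sigma(I)}=c$, and it costs $|\val(I)|-1$ in degree. Once every $\val(I)$ is a singleton, $p$ is non-zero at exactly one point of the orbit, and permuting its variables and rescaling finishes the proof. We must therefore bound the total cost.

\emph{Cheap moves.} Put $T=2n^{k-1}$. If $2\le a=|\val(I)|\le T$, a cheap move fixes $I$ to its least frequent value on $Y$. This divides $|Y|$ by at least $a$, so the product of the numbers $a$ over all cheap moves is at most $n!$. Since $(a-1)/\ln a$ is increasing, all of the cheap moves together cost at most
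\begin{equation}\label{cheap}
\frac{T-1}{\ln T}\ln n!\le\frac{2n^k}{k-1}\le2n^k .
\end{equation}

\emph{Located sets.} Call a set $S$ of tuples \emph{located} if $\sigma^{-1}(S)$ is the same for all $\sigma\in Y$. A located set stays located as $Y$ shrinks, and products and differences of located sets are located. We maintain a partition of $[n]$ into located blocks, starting with a single block. Let $\Psi$ be the sum of $|B|^k$ over the blocks $B$, so that initially $\Psi=n^k$.

If $v$ takes at most $T$ values on every product of $k$ blocks, then $|\val(I)|\le T$ for all $I$, and we finish with cheap moves. Otherwise, we choose a product on which $v$ takes $a>T$ values and perform the following round.

Let $Q$ be a largest factor of this product and let $P$ be the product of the other $k-1$ factors, so that $|P|\le|Q|^{k-1}$. We view the entries as a matrix with rows $P$ and columns $Q$. For $S\subseteq P$, let $S_c$ be the set of rows in $S$ that contain the value $c$.

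If $S$ is located, then we can locate $S_c$ at a cost of at most $a|S_c|$. Indeed, pick $\sigma_0\in Y$. For each $r\in S_c$, choose $q\in Q$ with $v_{(r,q)}=c$, and fix $\sigma_0^{-1}(r,q)$ to $c$. This keeps $\sigma_0$ in $Y$, and it costs less than $a$ because $S\times Q$ is located. Afterwards, for every $\sigma\in Y$, the permutation $\sigma\sigma_0^{-1}$ maps $S_c$ into, and hence onto, itself.

\emph{Step 1.} Counting the values gives
\[
a=\sum_{r\in P}\ \sum_{c\text{ in row }r}\frac1{|P_c|}.
\]
Choose a row $r$ whose inner sum is at least $a/|P|$, and let $b$ be its number of distinct values. One of these values $c$ satisfies $a|P_c|\le b|P|$. Since $a>T\ge2|P|$, we have $|P_c|<b/2$. We locate $S=P_c$, which contains $r$, at a cost of at most $b|P|$.

\emph{Step 2.} Suppose that $v$ takes more than $T$ values on $S\times Q$. Each row has at most $n$ values and $T\ge2n$, so some value $c'$ satisfies $0<|S_{c'}|<|S|/2$. We locate $S_{c'}$, and replace $S$ by whichever of $S_{c'}$ and $S\setminus S_{c'}$ contains $r$. This costs at most $a|S_{c'}|$ and lowers $|S|$ by at least $|S_{c'}|$. We repeat until $S\times Q$ carries at most $T$ values. The whole step costs at most $a|P_c|\le b|P|$.

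\emph{Step 3.} Using cheap moves, we make $\val(I)$ a singleton for every $I\in\sigma^{-1}(S\times Q)$, where $\sigma\in Y$. For $q\in Q$, let $\gamma(q)$ be the set of values on $S\times\{q\}$. For $j\in\sigma^{-1}(Q)$, the set
\[
\gamma(\sigma(j))=\{v_{\sigma(I',j)}\mid I'\in\sigma^{-1}(S)\}
\]
does not depend on $\sigma\in Y$. Hence the fibres of $\gamma$ are located, and we replace the block $Q$ by these fibres.

A fibre $Q'$ carries at most $|S|<b/2$ of the $b$ values in row $r$, so $|Q'|<|Q|-b/2$. The partition has therefore become strictly finer, and
\[
\sum_{Q'}|Q'|^k\le|Q|^{k-2}\big(|Q|-b/2\big)\sum_{Q'}|Q'|=|Q|^k-\tfrac b2|Q|^{k-1}.
\]
Steps 1 and 2 cost at most $2b|Q|^{k-1}$, which is at most four times the decrease in $\Psi$. There are fewer than $n$ rounds, and these steps cost at most $4n^k$ over all of them. Adding (\ref{cheap}) gives the result.
\end{proof}

\begin{theorem}\label{pointwise}
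Let $n,k\ge2$. An arbitrary function $F:V_k\to V_l$ is equivariant if and only if it has the form (\ref{nonlinear}) with $D=6n^k$ and invariant functions $\lambda_\pi$. If $F$ is also continuous, then it is a limit, uniformly on compact sets, of such sums with continuous invariant weights. For fixed $k$ and every $l\ge1$, the order $n^k$ is optimal in both statements.
\end{theorem}

\begin{proof}
Sums of this form are equivariant. Conversely, let $F$ be equivariant, fix $v$, and take $p$ from Proposition \ref{interp}. The map
\[
x\mapsto\frac1{|\Stab(v)|}\sum_\sigma p(\sigma^{-1}x)\,\sigma F(v)
\]
is an equivariant polynomial of degree at most $6n^k$. Its value at $v$ is $F(v)$, since $\Stab(v)$ fixes $F(v)$. By Proposition \ref{span}, $F(v)$ lies in the column space of the matrix $M(v)$ whose columns are the vectors $P_\pi(v)$ of degree at most $6n^k$.

Consequently $F=M\lambda$, where $\lambda=M^+F$ and $M^+$ is the pseudoinverse. The vector $\lambda$ is invariant because $M(\sigma v)=\sigma M(v)$ and $\sigma$ acts orthogonally.

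If $F$ is continuous, then $\lambda_\varepsilon=M^\top(MM^\top+\varepsilon)^{-1}F$ is continuous and invariant for $\varepsilon>0$. The error is $F-M\lambda_\varepsilon=\varepsilon(MM^\top+\varepsilon)^{-1}F$. Its norm decreases to $0$ at each $v$ as $\varepsilon\downarrow0$, because $F(v)$ is orthogonal to the kernel of $M(v)M(v)^\top$. Dini's theorem gives uniform convergence on compact sets. Optimality follows from Proposition \ref{lower}.
\end{proof}

\subsection{Adding Features and Biases}

If the input has $f$ features, the variables become $x_{I,c}$ for $c\in[f]$, and each of the $d$ copies of the input in a diagram layer is assigned a feature. The proof of Proposition \ref{tokens} uses only that $x_{I,c}$ is fixed by the permutations that fix the entries of $I$. Theorem \ref{main} therefore holds with the same $D(n,k)$ for every $f$. For Proposition \ref{interp}, we first apply a linear functional on $\mathbb{R}^f$ that is injective on the finitely many feature vectors of $v$. Output features are treated one at a time, and the biases are the diagram layers of degree $0$.

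\subsection{Equivariance to Local Symmetries and Other Subgroups}

Let $G\le S_n$. The $G$-equivariant linear maps $V_{kd}\to V_l$ are spanned by the indicator matrices of the $G$-orbits on $[n]^{l+kd}$, and these take the place of the $X_\pi$. We have $J(S_n)\subseteq J(G)$, and every $G$-orbit lies in an $S_n$-orbit. Averaging over $G$ instead of $S_n$ thus gives the upper bounds of Theorems \ref{main} and \ref{pointwise} for $G$.

For many groups we can do better. Recall that a \textbf{section} of $G$ is a quotient of a subgroup of $G$. Let $a\ge4$ be such that no alternating group $A_r$ with $r>a$ is a section of $G$. For example, we can take $a=4$ for a solvable group, and $a=\max(4,n_1,\dots,n_m)$ for $S_{n_1}\times\dots\times S_{n_m}$.

We use a theorem of Mar\'oti \cite[Theorem 1.1]{maroti}. It states that a primitive permutation group $P$ of degree $m\ge2$ satisfies one of the following:
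\begin{enumerate}
\item $A_r^s\le P\le S_r\wr S_s$, in the product action on $s$-tuples of $j$-subsets of $[r]$, with $m=\binom rj^s$;
\item $P$ is one of the four $4$-transitive Mathieu groups;
\item $|P|<m^{1+\log_2m}$.
\end{enumerate}
In the first case $r^s\le m$ and $s\le\log_2m$, so $|P|\le(r!)^ss!\le m^{r+\log_2m}$. In the second case $m\ge11$ and $|P|\le m^7$. Hence, if $P$ is a section of $G$, then
\begin{equation}\label{order}
|P|\le m^{a+\log_2m}.
\end{equation}
The greedy covering in the next proof is the one used to bound the Davenport constant of an abelian group; see \cite[Section 1]{agp}.

\begin{theorem}\label{subgroups}
Let $n\ge2$ and $\delta>0$, and put $\Lambda=1+(a+\log_2n)\ln n$. Theorem \ref{main} holds for $G$ with $D(n,k)$ replaced, also in the definition of $\eta$, by
\[
D_G=\big\lfloor k\,\Lambda^{k/\delta}\,n^{k+\delta}\log_2n\big\rfloor .
\]
In particular, for fixed $k$ and $a=n^{o(1)}$, degree $n^{k+o(1)}$ suffices. The exponent $k$ is optimal for this class of groups.
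\end{theorem}

\begin{proof}
As before, it is enough to show that a monomial of degree greater than $D_G$ lies in $J(G)$. Put $L=k\Lambda^{k/\delta}n^\delta\log_2n$. Some $G$-orbit $\Omega\subseteq[n]^k$ contains the indices of more than $L|\Omega|$ factors of the monomial. Choose $I=(i_1,\dots,i_k)\in\Omega$. We refine the chain obtained by stabilising $i_1,\dots,i_k$ in turn to a chain
\[
G=H_0>H_1>\dots>H_t=\Stab_G(I)
\]
in which each subgroup is maximal in the one before. The indices $m_j=[H_{j-1}:H_j]$ are at most $n$ and have product at most $n^k$. So $t\le k\log_2n$, and at most $k/\delta$ of the indices exceed $n^\delta$.

The cosets $gH_j$ form a rooted tree under inclusion, and its leaves correspond to the elements of $\Omega$. A token on the node $gH_j$ stands for a factor $J(gH_jg^{-1})$. We put a token on a leaf for each factor indexed by $\Omega$, and move tokens towards the root, one level at a time. Let $\mu_j$ be the average number of tokens per node when they reach level $j$, so that $\mu_t>L$.

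If $m_j\le n^\delta$, we use Proposition \ref{cover} to exchange $m_j$ tokens on a node for one on its parent, as often as possible. Fewer than $m_j$ tokens are left on each node, so $\mu_{j-1}\ge\mu_j-n^\delta$.

Suppose instead that $m_j>n^\delta$. Let $H$ be the stabiliser of a node on level $j-1$, and let $P$ be the primitive group that $H$ induces on the $m_j$ children. Take any $u>m_j\ln|P|$ tokens, on children $y_1,\dots,y_u$. For each $s$, the $m_j$ right cosets of $\Stab_P(y_s)$ partition $P$. Choose one that covers at least a fraction $1/m_j$ of the elements not yet covered. After $u$ choices, at most $|P|e^{-u/m_j}<1$ elements remain. Lifting this covering to $H$ and applying Proposition \ref{cover}, we can exchange the $u$ tokens for one on the parent. By (\ref{order}), we may take $u=\lfloor m_j\Lambda\rfloor$. Hence $\mu_{j-1}\ge\mu_j/\Lambda-1$.

Combining the levels gives
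\[
\mu_0\ge\mu_t\Lambda^{-k/\delta}-kn^\delta\log_2n>0.
\]
A token therefore reaches the root, and the monomial lies in $J(G)$. If $a=n^{o(1)}$, then $D_G\le n^{k+\delta+o(1)}$ for every fixed $\delta$. Finally, the proof of Proposition \ref{lower} applies unchanged to the cyclic group generated by $\sigma$, for which $a=4$.
\end{proof}

\subsection{Limitations and Discussion}

For $S_n$ with $k\ge2$ and polynomial or smooth weights, we have not determined the optimal degree. For fixed $k$, its order lies between $n^k$ and $n^{k+1}$. In particular, we have not proved the quadratic bound that Thi\'ery's computations suggest. Theorems \ref{pointwise} and \ref{subgroups} show that an exponent larger than $k$ could only arise from regularity of the weights in combination with large alternating sections.

Our results concern expressive power and not running time. The number of diagrams in (\ref{mainform}) is very large, and evaluating them includes counting subgraphs, so a practical network would use only some of them.

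\section{Conclusion}

We have extended the diagrammatic characterisation of permutation equivariant weight matrices to all polynomial and smooth layer functions between tensor powers of $\mathbb{R}^n$. The same orbit basis matrices suffice, applied to $O(n^{k+1})$ copies of the input and weighted by invariants that are themselves computed from diagrams. This lowers the exponent in the known degree bound from $2k$ to $k+1$, which is within one of the best possible.

\end{document}
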